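\documentclass[a4paper,11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx}

\newcommand{\prox}{\operatorname{prox}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}_M}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Convergence Proof for Distributed Stochastic Smoothing ADMM in Penalized Quantile Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Penalized quantile regression on data held at several sites can be computed by the distributed stochastic smoothing alternating direction method of multipliers (DSS-ADMM) of Liang and Wu. Their main theorem bounds the expected sum of the objective gap and the consensus violation by $O(\log K/\sqrt K)$ after $K$ rounds. Standard proofs of such bounds carry a free test multiplier through several polarization identities and then optimize it on each sample path. We give a proof with no test multiplier. Squaring the dual update couples the two blocks in one line, the noise term is evaluated exactly, and the averaged consensus residual is a nonnegative combination of the dual iterates, which the one-step inequality already controls. The argument is self-contained and gives the full theorem, for every $K\ge1$ and with explicit constants. It also shows that the expected consensus violation is $O(1/\sqrt K)$, without the logarithm.
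\end{abstract}

\noindent\textbf{Keywords:} Quantile regression; stochastic ADMM; distributed optimization; ergodic convergence rate

\section{Introduction}\label{sec:introduction}
Quantile regression describes how covariates affect a chosen quantile of the response \citep{koenker1978}. In high dimensions it is usually combined with a convex penalty such as the lasso \citep{tibshirani1996}. Neither the loss nor the penalty is then differentiable.

When the observations are divided among sites, the alternating direction method of multipliers (ADMM) lets each site fit its own copy of the coefficients while a coordinator applies the penalty \citep{boyd2011}. \citet{liangwu2026} combined this splitting with Huber smoothing and mini-batch gradients in an algorithm called DSS-ADMM. Their Theorem~1 states that step-weighted averages of the iterates approach optimality and consensus jointly, at the expected rate $O(\log K/\sqrt K)$. Our purpose is to prove that theorem more simply.

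Joint bounds of this type have a standard proof. \citet{wangbanerjee2012} analyzed batch ADMM through a variational inequality; \citet{ouyang2013} obtained objective-feasibility bounds for stochastic ADMM; \citet{sabach2022} unified and shortened the deterministic theory; and \citet{lin2022} give a textbook account. One first proves a one-step inequality for an arbitrary test multiplier. This takes separate polarization identities for the first block, the second block, and the multiplier, whose remainders must be matched. In the stochastic case the noise is also split into a martingale part and a part absorbed by Young's inequality. After summation, the test multiplier is optimized over a ball, path by path, before expectations may be taken. \citet{liangwu2026} follow this scheme.

Three earlier ideas are especially close to the argument given here. The energy we use is the usual ADMM energy \citep[Appendix~A]{boyd2011} with the optimal multiplier replaced by zero, as in the objective bound of \citet{wangbanerjee2012}, who treat feasibility by a separate estimate. Reading the constraint violation from the size of the dual variable is the virtual-queue idea of drift-plus-penalty analysis. \citet{yuneely2017} use it for a different, deterministic algorithm with uniform averaging. Finally, comparing a noisy step with its noise-free counterpart is familiar from proximal stochastic gradient methods \citep{xiaozhang2014}. We claim none of these ideas separately. Our point is that, combined as below, they reduce the stochastic theorem with decreasing steps to two short chains of inequalities and one summation by parts.

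The contributions are the following.
\begin{enumerate}
\item We derive the one-step inequality by squaring the dual update and evaluating the noise term exactly. No test multiplier appears, and there are no remainders to match.
\item We write the weighted consensus residual in terms of the dual iterates. This gives Theorem~1 of \citet{liangwu2026} for all $K\ge1$, with explicit constants and with no separate noiseless case.
\item We use the same formula to remove the logarithm from the feasibility rate. This addition is not needed for the main theorem.
\end{enumerate}

The scope is that of the original theorem: fixed smoothing, a convex penalty, and full participation. The algorithm, step sizes, and averages are unchanged, and we assume no bound on the domain or the iterates. Beyond elementary facts about convex functions, the only result used without proof is the descent inequality $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2$, valid when $\nabla f$ is $L$-Lipschitz.

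We keep the notation of \citet{liangwu2026}. There are $M$ workers and $p$ covariates. At round $k$, worker $m$ holds a coefficient $\theta_m^k$, a scaled dual variable $u_m^k$, and a gradient estimate $g_m^k$. Stacking these over $m$ gives $\beta^k,u^k,g^k\in\R^{Mp}$. The coordinator holds $z^k\in\R^p$, and $\one\otimes z$ consists of $M$ stacked copies of $z$. Vector norms are Euclidean.

Section~\ref{sec:model} recalls the model and Section~\ref{sec:algorithm} the algorithm. Section~\ref{sec:theory} states the results and compares the two proofs, and Section~\ref{sec:conclusion} closes with a discussion. The complete proofs are in Appendix~\ref{app:proofs}.

\section{Distributed penalized quantile regression}\label{sec:model}
\subsection{Model and smoothed check loss}
Worker $m$ has observations $(x_{mi},y_{mi})\in\R^p\times\R$ for $i=1,\ldots,n_m$, design matrix $X_m$, and weight $\alpha_m=n_m/\sum_jn_j$. Fix a quantile level $\tau\in(0,1)$ and a smoothing parameter $\eps>0$. In the check loss $\frac12\{|t|+(2\tau-1)t\}$, the absolute value is replaced by a shifted Huber function \citep{huber1964}:
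\[
\rho_{\tau,\eps}(t)=\frac12\{h_\eps(t)+(2\tau-1)t\},
\qquad
h_\eps(t)=\begin{cases}|t|,&|t|\ge\eps,\\ t^2/(2\eps)+\eps/2,&|t|<\eps.\end{cases}
\]
The derivative $\psi_{\tau,\eps}=\rho_{\tau,\eps}'$ equals $t/(2\eps)+\tau-\frac12$ clipped to $[\tau-1,\tau]$, so it is nondecreasing and $1/(2\eps)$-Lipschitz. The local loss
\[
f_{m,\eps}(\theta)=\frac1{n_m}\sum_{i=1}^{n_m}\rho_{\tau,\eps}(y_{mi}-x_{mi}^{\mathsf T}\theta)
\]
is therefore convex, and by the chain rule its gradient has a Lipschitz constant $L_{m,\eps}\le\|X_m\|_2^2/(2\eps n_m)$.

\subsection{Consensus representation}
Put $f(\beta)=\sum_m\alpha_mf_{m,\eps}(\theta_m)$; this is the smooth block denoted $f_{1,\eps}$ by \citet{liangwu2026}. It is convex and, being block separable, has a gradient with Lipschitz constant $L_\eps=\max_m\alpha_mL_{m,\eps}$. For a penalty $P$, the smoothed consensus problem is
\begin{equation}
F_\eps^\star=\min_{\beta,z}\{f(\beta)+P(z):A_1\beta+A_2z=0\},
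\qquad A_1\beta+A_2z=\beta-\one\otimes z.
\label{eq:problem}
\end{equation}
We denote the objective gap by
\[
\Gamma(\beta,z)=f(\beta)+P(z)-F_\eps^\star.
\]
A primal-dual solution consists of a minimizer $(\beta^\star,z^\star)$ and an optimal multiplier, that is, a vector $\lambda^\star$ with
\begin{equation}
\Gamma(\beta,z)+\langle\lambda^\star,A_1\beta+A_2z\rangle\ge0\qquad\text{for all }\beta,z.
\label{eq:saddle}
\end{equation}

\section{The DSS-ADMM algorithm}\label{sec:algorithm}
\subsection{Local stochastic gradients}
In round $k$, worker $m$ draws a uniformly random subset $\mathcal B_m^k$ of its observations, of fixed size $b_m$, and forms
\[
g_m^k=-\frac{\alpha_m}{b_m}\sum_{i\in\mathcal B_m^k}x_{mi}\,\psi_{\tau,\eps}(y_{mi}-x_{mi}^{\mathsf T}\theta_m^k).
\]
Given the history $\mathcal F_k$ of the earlier rounds, this estimate has mean $\alpha_m\nabla f_{m,\eps}(\theta_m^k)$.

\begin{assumption}[Stochastic oracle]\label{ass:oracle}
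For each $m$ there is $\nu_m<\infty$ with
\[
\E\bigl[\|g_m^k-\alpha_m\nabla f_{m,\eps}(\theta_m^k)\|^2\mid\mathcal F_k\bigr]\le\alpha_m^2\nu_m^2/b_m\qquad\text{for all }k.
\]
\end{assumption}

Let $\sigma_b\ge0$ satisfy $\sigma_b^2\ge\sum_m\alpha_m^2\nu_m^2/b_m$. The stacked error $\delta^k=g^k-\nabla f(\beta^k)$ then obeys
\begin{equation}
\E[\delta^k\mid\mathcal F_k]=0,\qquad \E\|\delta^k\|^2\le\sigma_b^2.
\label{eq:oracle}
\end{equation}
\citet{liangwu2026} also assume conditional independence across workers, which \eqref{eq:oracle} does not require.

\subsection{Updates}
Fix $\varrho>0$ and steps $\eta_k>0$. DSS-ADMM starts all variables at zero. We keep $u^0=0$ and allow any deterministic $\beta^0$ and $z^0$; Remark~\ref{rem:start} covers $u^0\ne0$. A round consists of the worker, coordinator, and dual updates
\begin{align}
\beta^{k+1}&=\frac{\eta_{k+1}^{-1}\beta^k+\varrho(\one\otimes z^k-u^k)-g^k}{\eta_{k+1}^{-1}+\varrho},\label{eq:worker}\\
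z^{k+1}&=\prox_{P/(M\varrho)}\Bigl(\frac1M\sum_{m=1}^M(\theta_m^{k+1}+u_m^k)\Bigr),\label{eq:coordinator}\\
u^{k+1}&=u^k+\beta^{k+1}-\one\otimes z^{k+1},\label{eq:dual}
\end{align}
where $\prox_h(v)$ minimizes $h(z)+\frac12\|z-v\|^2$.

\section{Convex convergence theory}\label{sec:theory}
\begin{assumption}[Convex setting]\label{ass:convex}
Assumption~\ref{ass:oracle} holds, the penalty $P$ is a proper closed convex function, and \eqref{eq:problem} has a primal-dual solution $(\beta^\star,z^\star,\lambda^\star)$.
\end{assumption}

As in \citet{liangwu2026}, let $D_\beta=\|\beta^0-\beta^\star\|>0$ and $D_z=\|A_2(z^0-z^\star)\|$, and take
\begin{equation}
\eta_k=\frac1{2L_\eps+\sigma_b\sqrt k/D_\beta},\qquad k\ge1.
\label{eq:step}
\end{equation}
With $S_K=\sum_{k=1}^K\eta_k$, the averages and their consensus residual are
\[
\bar\beta^K=\frac1{S_K}\sum_{k=1}^K\eta_k\beta^k,\qquad
\bar z^K=\frac1{S_K}\sum_{k=1}^K\eta_kz^k,\qquad
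\bar r^K=A_1\bar\beta^K+A_2\bar z^K.
\]

\begin{theorem}[Objective-feasibility bound of Liang and Wu]\label{thm:main}
Let Assumption~\ref{ass:convex} hold and use the steps \eqref{eq:step}. For every $q>0$ and every $K\ge1$,
\begin{equation}
\E\bigl[f(\bar\beta^K)+P(\bar z^K)-F_\eps^\star+q\|\bar r^K\|\bigr]\le\frac{C_0\log K+C_1}{\sqrt K},
\label{eq:main}
\end{equation}
where
\[
C_0=2L_\eps D_\beta^2+\sigma_bD_\beta,\qquad
C_1=\frac32C_0+\frac{\varrho D_z^2}2+\frac{q^2}{2\varrho}.
\]
If $q>\|\lambda^\star\|$, then $\E\|\bar r^K\|$ is at most the right side of \eqref{eq:main} divided by $q-\|\lambda^\star\|$, and hence is $O(\log K/\sqrt K)$.
\end{theorem}

The constants depend only on the six quantities allowed in the original statement. In particular, they do not involve $\lambda^\star$. The proof in Appendix~\ref{app:proofs} rests on one observation. By \eqref{eq:dual}, the dual variable is the running sum of the consensus residuals. Summing the one-step inequality leaves squared norms of the dual iterates on the left side, with exactly the weights that express $S_K\bar r^K$ through those iterates. Keeping these terms, instead of discarding them, pays for $q\|\bar r^K\|$.

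Table~\ref{tab:comparison} lists what changes relative to the standard proof. The two proofs share the subgradient and descent inequalities, one expansion of $\|\beta^{k+1}-\beta^k\|^2$, summation by parts, and Jensen's inequality. Nothing is lost in the constants: our intermediate bound \eqref{eq:master} is the same as the one reached by \citet{liangwu2026}.

\begin{table}[ht]
\caption{Steps in which the two proofs of Theorem~\ref{thm:main} differ.}
\label{tab:comparison}
\centering\small
\begin{tabularx}{\textwidth}{lXX}
\toprule
Step & Test-multiplier proof & Appendix~\ref{app:proofs}\\
\midrule
One-step bound & A pathwise inequality for each test multiplier & One inequality between expectations\\[1mm]
Block coupling & Polarize the second block and the multiplier, then cancel the remainders & Square the dual update\\[1mm]
Noise & Split it, apply Young's inequality, and absorb the remainder using $\eta_kL_\eps\le\frac12$ & Evaluate it exactly; $\eta_kL_\eps\le1$ suffices\\[1mm]
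Residual norm & Choose a random multiplier and check that the martingale term is unaffected & Triangle inequality and $qt\le\varrho t^2/2+q^2/(2\varrho)$\\
\bottomrule
\end{tabularx}
\end{table}

The formula for $\bar r^K$ also improves the second assertion of the theorem.

\begin{proposition}[Feasibility without the logarithm]\label{prop:feasibility}
In the setting of Theorem~\ref{thm:main}, $\E\|\bar r^K\|=O(1/\sqrt K)$.
\end{proposition}

\section{Discussion and conclusion}\label{sec:conclusion}
The joint rate of DSS-ADMM follows from a one-step bound on the objective alone, because the dual iterates in that bound already record the consensus violation. An optimal multiplier plays no part in \eqref{eq:main}. It is needed only to separate feasibility from the objective gap, which may be negative at infeasible points.

The quantile model enters only through convexity, smoothness, and \eqref{eq:oracle}. The exact evaluation of the noise uses the fact that the worker update is affine in the gradient estimate. With a constraint on the first block, which \citet{ouyang2013} allow, that step would have to be replaced by an inequality. We have not revisited the strongly convex or weakly convex results of \citet{liangwu2026}.

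\appendix
\section{Proofs for the convex results}\label{app:proofs}
Up to any given round there are finitely many mini-batch histories, and $P(z^k)<\infty$ for $k\ge1$. All expectations below are therefore finite. Set
\[
a^k=\beta^k-\beta^\star,\qquad c^k=\one\otimes(z^k-z^\star),\qquad V_k=\frac\varrho2\bigl(\|c^k\|^2+\|u^k\|^2\bigr).
\]

\subsection{One-step inequality}
\begin{lemma}\label{lem:one-step}
If $\eta_{k+1}L_\eps\le1$, then
\begin{equation}
\E\bigl[\Gamma(\beta^{k+1},z^{k+1})+V_{k+1}-V_k\bigr]\le\frac{\E\|a^k\|^2-\E\|a^{k+1}\|^2}{2\eta_{k+1}}+\eta_{k+1}\sigma_b^2.
\label{eq:one-step}
\end{equation}
\end{lemma}

\begin{proof}
Omit the index $k$, write $+$ for $k+1$, and put $\eta=\eta_{k+1}$. Since $\beta^\star=\one\otimes z^\star$, the updates \eqref{eq:worker}--\eqref{eq:dual} give
\begin{equation}
g+\frac{a^+-a}\eta+\varrho(a^+-c+u)=0,\qquad
\varrho\sum_{m=1}^Mu_m^+\in\partial P(z^+),\qquad
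c^++u^+=a^++u.
\label{eq:relations}
\end{equation}
The second relation implies $P(z^+)-P(z^\star)\le\varrho\langle u^+,c^+\rangle$. Adding $V_+$ completes the square $\frac\varrho2\|c^++u^+\|^2$, so the third relation yields
\[
P(z^+)-P(z^\star)+V_+\le\frac\varrho2\|a^++u\|^2
\le\frac\varrho2\bigl(\|a^++u\|^2+\|a^+-c\|^2\bigr)
=V+\varrho\langle a^+-c+u,a^+\rangle.
\]
Convexity of $f$ and the descent inequality, both at $\beta$, give
\begin{align*}
f(\beta^+)-f(\beta^\star)&\le\langle\nabla f(\beta),a^+\rangle+\frac{\|a^+-a\|^2}{2\eta}\\
&=\Bigl\langle g-\delta+\frac{a^+-a}\eta,a^+\Bigr\rangle+\frac{\|a\|^2-\|a^+\|^2}{2\eta}.
\end{align*}
Add the two bounds. By the first relation in \eqref{eq:relations}, their inner products sum to $-\langle\delta,a^+\rangle$. By \eqref{eq:worker}, the vector $a^++\delta/(\eta^{-1}+\varrho)$ is $\mathcal F_k$-measurable, so \eqref{eq:oracle} gives
\[
-\E\langle\delta,a^+\rangle=\frac{\E\|\delta\|^2}{\eta^{-1}+\varrho}\le\eta\sigma_b^2.\qedhere
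\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Fix $K$, and let $w_k=\eta_k-\eta_{k+1}$ for $k<K$ and $w_K=\eta_K$. These weights are nonnegative and add up to $\eta_1$. With all sums over $1\le k\le K$, any sequence $(s_k)$ satisfies
\begin{equation}
\sum\eta_k(s_k-s_{k-1})=\sum w_ks_k-\eta_1s_0.
\label{eq:parts}
\end{equation}
Multiply \eqref{eq:one-step} by $\eta_{k+1}$ and add over the first $K$ rounds. Jensen's inequality for $\Gamma$, together with \eqref{eq:parts} for $s_k=V_k$, gives
\begin{equation}
\E\Bigl[S_K\Gamma(\bar\beta^K,\bar z^K)+\sum w_kV_k\Bigr]\le B_K:=\frac{D_\beta^2}2+\frac{\varrho\eta_1D_z^2}2+\sigma_b^2\sum\eta_k^2.
\label{eq:summed}
\end{equation}
The dual update \eqref{eq:dual}, together with \eqref{eq:parts} for $s_k=u^k$, gives
\begin{equation}
S_K\bar r^K=\sum w_ku^k.
\label{eq:residual}
\end{equation}
Since $q\|u^k\|\le V_k+q^2/(2\varrho)$, it follows that $qS_K\|\bar r^K\|\le\sum w_kV_k+\eta_1q^2/(2\varrho)$. Inserting this in \eqref{eq:summed},
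\begin{equation}
\E\bigl[\Gamma(\bar\beta^K,\bar z^K)+q\|\bar r^K\|\bigr]\le\frac1{S_K}\Bigl(B_K+\frac{\eta_1q^2}{2\varrho}\Bigr).
\label{eq:master}
\end{equation}
The steps \eqref{eq:step} satisfy $\eta_k\ge\eta_1/\sqrt k$ and $\sigma_b\eta_k\le D_\beta/\sqrt k$. Thus $S_K\ge\eta_1\sqrt K$ and $\sigma_b^2\sum\eta_k^2\le D_\beta^2(1+\log K)$. As $D_\beta^2/\eta_1=C_0$, this proves \eqref{eq:main}. The feasibility assertion follows because $\Gamma(\bar\beta^K,\bar z^K)\ge-\|\lambda^\star\|\|\bar r^K\|$ by \eqref{eq:saddle}.\qed

\begin{remark}[Nonzero initial dual variable]\label{rem:start}
If $u^0\ne0$, then $V_0$ increases by $\varrho\|u^0\|^2/2$ and the right side of \eqref{eq:residual} gains the term $-\eta_1u^0$. The same proof gives \eqref{eq:main} with $C_1$ increased by $q\|u^0\|+\varrho\|u^0\|^2/2$. This amount is below $\log K$ for large $K$, so the bound then holds with the constants $C_0+1$ and $C_1$, which do not depend on $u^0$.
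\end{remark}

\subsection{Proof of Proposition~\ref{prop:feasibility}}
By \eqref{eq:saddle}, \eqref{eq:residual}, and $\|\lambda^\star\|\|u^k\|\le V_k/2+\|\lambda^\star\|^2/\varrho$,
\[
S_K\Gamma(\bar\beta^K,\bar z^K)\ge-\frac12\sum w_kV_k-\frac{\eta_1\|\lambda^\star\|^2}\varrho.
\]
Substitute this in \eqref{eq:summed} and keep only the term $k=K$ of the remaining nonnegative sum:
\[
\eta_K\,\E V_K\le2B_K+2\eta_1\|\lambda^\star\|^2/\varrho\qquad\text{for every }K\ge1.
\]
If $\sigma_b=0$, then $\eta_K$ and $B_K$ are constant. Hence $\E\|u^K\|$ is bounded, and $\bar r^K=u^K/K$ has expected norm $O(1/K)$.

If $\sigma_b>0$, the estimates $\eta_k\ge\eta_1/\sqrt k$ and $B_k=O(1+\log k)$ give $\E\|u^k\|\le Ck^{1/4}\sqrt{1+\log k}$, with $C$ independent of $k$. Moreover,
\[
w_K\le\frac{D_\beta}{\sigma_b\sqrt K},\qquad
w_k=\eta_k\eta_{k+1}\frac{\sigma_b}{D_\beta}\bigl(\sqrt{k+1}-\sqrt k\bigr)\le\frac{D_\beta}{2\sigma_bk^{3/2}}\quad(k<K).
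\]
The series $\sum_{k\ge1}k^{-5/4}\sqrt{1+\log k}$ converges and $K^{-1/4}\sqrt{1+\log K}$ is bounded, so $\sum_{k=1}^Kw_k\E\|u^k\|$ is bounded uniformly in $K$. The claim follows from \eqref{eq:residual} and $S_K\ge\eta_1\sqrt K$.\qed

\end{document}
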